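# The second term of Zador's theorem on a Riemannian surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading term of the optimal quantization error on a Riemannian manifold does not depend on curvature. In this paper, we find the next term for the quadratic distortion of a smooth positive density $h$ on a closed oriented surface $(M,g_0)$. We prove that the error with $n$ centers is $Q\|h\|_{1/2}\,n^{-1}+Kn^{-3/2}+o(n^{-3/2})$, where $Q$ is the hexagonal constant. Up to an explicit factor, $K$ is the least grain boundary energy of a hexagonal polycrystal on $M$ for the metric $\sqrt h\,g_0$, and it vanishes exactly when this metric is flat. The energy per unit length of a boundary is given by a planar variational problem independent of $M$ and $h$, and has order $\theta|\log\theta|$ for a small misorientation $\theta$. We also show that the orientations of the optimal cells converge, along subsequences, to a polycrystal of least energy.

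## 1. Introduction

Many datasets live on curved spaces: positions on the Earth, directions, shapes or covariance matrices. A basic way to summarize them is to approximate their distribution $\mu$ by a measure with $n$ atoms. Le Brigant and Puechmorel [20] proposed an online algorithm for this task on Riemannian manifolds, tested it on the sphere and the hyperbolic plane, and applied it to air traffic data. Their work raises the question of what curvature changes in the optimal summary.

The known asymptotic theory does not answer it. Zador's theorem [13] has been extended to manifolds [15, 18, 17]. For a density $h$ on a surface, it says that the quadratic error $V_n$ is equivalent to $Q\|h\|_{1/2}/n$, where $Q=5/(18\sqrt3)$ is the normalized moment of the regular hexagon [8, 14]. Thus a sphere and a flat torus of the same area cannot be told apart at this order. Gruber [14] showed that most optimal cells are close to regular hexagons, and quantitative results for planar domains were obtained in [5]. But a honeycomb cannot be laid on a curved surface, and this must have a cost.

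Physicists have predicted and observed that large crystals on a sphere develop lines of defects, called grain boundaries [6, 4]. In the plane, the law $\theta|\log\theta|$ of Read and Shockley [21] for the energy of such lines was proved by Lauteri and Luckhaus [19] in a continuum model with dislocations. Fortuna, Garroni and Spadaro [10] found the sharp interface limit of that model, and Friedrich, Kreutz and Schmidt [11] found one for rigid discs. Quantization differs from these problems in that no lattice is assumed, the cells deform elastically, and the background is curved. We know of no published result giving a second term for $V_n$ on a curved surface.

In this work, we obtain this term for every smooth positive density on a closed oriented surface. It has order $n^{-3/2}$, unless the curvature and the density cancel exactly. Its coefficient is the minimum of a grain boundary energy, which we characterize but do not compute numerically. The main difficulty is that flattening even a small disc by a smooth map costs much more than the term we seek. We overcome it by cutting the disc along a random hierarchy of lines, moving the pieces almost isometrically, and gluing them back.

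Section 2 introduces the setting and states the theorem, which is proved in Section 3. Examples are given in Section 4, and three local lemmas are left to the Appendix.

## 2. Mathematical setup

### 2.1. Notions of Riemannian geometry

Let $(M,g_0)$ be a smooth, closed, connected and oriented surface. Let $\mu=h\,d\mathrm{vol}_0$ be a probability measure with $h$ smooth and positive. We set
$$g=\sqrt h\,g_0,\qquad \mathcal A=\mathrm{area}(M,g)=\int_M\sqrt h\,d\mathrm{vol}_0,$$
so that $\mathcal A^2=\|h\|_{1/2}$. Geometric notions refer to $g$ unless they carry the subscript $0$.

Around every point there is an isothermal coordinate $z=x+iy$ in which $g=e^{2\varphi}|dz|^2$, with $\varphi(0)=0$ and $d\varphi(0)=0$. We call such a chart *normalized*. Its real axis may have any direction, and its size and the derivatives of $\varphi$ can be controlled uniformly on $M$.

The orientation of a regular hexagon is an angle $\vartheta$ modulo $\pi/3$. An *orientation field* is therefore a measurable unit section $\psi$ of the complex line bundle $(TM)^{\otimes6}$, written $\psi=e^{6i\vartheta}$ in a chart. The Levi-Civita derivative of its powers is
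$$\nabla\psi^j=d\psi^j+6ij\,\psi^j(\varphi_x\,dy-\varphi_y\,dx).\tag{1}$$
If $\psi$ has bounded variation, $J_\psi$ denotes its jump set and $\psi^\pm$ its two traces, with angles measured from the tangent to $J_\psi$. We refer to [2] for the chain rule, slicing and blow-up properties of such functions.

Let $\omega(s)=s(1+\log(2/s))$ for $0\le s\le2$, and $\omega(s)=2$ for $s\geq2$. This function is concave, nondecreasing and subadditive. A *polycrystal* is an orientation field of bounded variation such that the measure $\nabla\psi$ is concentrated on $J_\psi$ and
$$\int_{J_\psi}\omega(|\psi^+-\psi^-|)\,d\mathcal H^1<\infty .$$

### 2.2. Optimal Riemannian quantization

The distortion of a finite set $X\subset M$ and the quantization error are
$$F(X)=\int_M\min_{a\in X}d_0(x,a)^2\,\mu(dx),\qquad V_n=\min_{|X|\le n}F(X).$$
Let $\Lambda=\mathbb Z+e^{i\pi/3}\mathbb Z$. Its Voronoi cells have area $v=\sqrt3/2$ and second moment $Qv^2$.

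We compare $X$ with $\Lambda$ after magnifying $M$ by a large factor $R$. Lengths, areas and balls attached to a configuration are measured in the metric $R^2g$, whereas limits as $R\to\infty$ are described on $(M,g)$. The same conventions apply to open subsets of the Euclidean plane. We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on $(M,g_0,h)$ unless stated otherwise.

A family $X=X_R$ is *admissible* if its centers are at least $10^{-3}-o(1)$ apart and every point is within $2+o(1)$ of a center. The *excess* of a center $a$ with Voronoi cell $\mathcal C_a$ is
$$e_a=\int_{\mathcal C_a}d(x,a)^2dx+Qv^2-2Qv|\mathcal C_a| .$$

Suppose that exactly six other centers lie at distance less than $3/2$ from $a$. Let $\varrho_a$ be the smallest number such that, in normal coordinates, they lie within $\varrho_a$ of the six respective vertices of a regular hexagon of radius $1$ centered at $a$. In all other cases, let $\varrho_a=\infty$. We call $a$ a *defect* if $\varrho_a$ exceeds a small absolute constant $\varrho_0$, and we set
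$$D_a=\min(\varrho_a^2,1)+R^{-2},\qquad E(X,U)=\sum_{a\in X\cap U}e_a,\qquad D(X,U)=\sum_{a\in X\cap U}D_a .$$
We omit $U$ when $U=M$. On each cell, $\psi_X$ denotes the orientation of the best hexagon; it is chosen arbitrarily at defects.

By Lemma 2 of the Appendix, admissible families satisfy
$$L(X):=R^4F(X)+Qv^2|X|-2QvR^2\mathcal A=E(X)+O(1).\tag{2}$$

### 2.3. The grain boundary energy

We call $(\psi,\eta)$ a *limit pair* on an open set $U$ if there is an admissible family, along some sequence $R\to\infty$, with $D(X,U')=O(R)$ for all $U'\Subset U$ and
$$\psi_X\to\psi\ \text{ in }L^1_{loc}(U),\qquad \frac1R\sum_ae_a\delta_a\rightharpoonup\eta .$$
By Lemma 1, any weak limit $\Delta$ of $R^{-1}\sum_a D_a\delta_a$ satisfies
$$c\Delta\le\eta\le C\Delta .\tag{3}$$
In particular $\eta\geq0$. By (3) and a diagonal argument, a limit of limit pairs is again a limit pair.

Let $S_\ell=(-\ell/2,\ell/2)^2$. Given unit complex numbers $\psi^\pm$, the *two-grain field* $\psi_0$ equals $\psi^+$ on the upper half-plane and $\psi^-$ on the lower one. We define
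$$\sigma(\psi^+,\psi^-)=\inf\{\eta(S_1):(\psi_0,\eta)\text{ is a limit pair on the Euclidean square }S_1\}.$$
This function does not depend on $M$ or $h$. It is lower semicontinuous, and a rotation by $\pi$ shows that it is symmetric. The energy of a polycrystal is
$$\mathcal G(\psi)=\int_{J_\psi}\sigma(\psi^+,\psi^-)\,d\mathcal H^1 .$$

**Theorem 1.** *Let $\mu$ have a smooth positive density on a closed, connected, oriented surface. Then $\mathcal G$ attains its minimum among polycrystals on $(M,g)$, and*
$$V_n=\frac{Q\mathcal A^2}{n}+\frac{K}{n^{3/2}}+o(n^{-3/2}),\qquad K=\Big(\frac{\mathcal A}{v}\Big)^{3/2}\min\mathcal G .$$
*Moreover:*

1. *The function $\sigma(\psi^+,\psi^-)$ lies between two absolute positive multiples of $\omega(|\psi^+-\psi^-|)$.*
2. *$K=0$ if and only if $g$ is flat.*
3. *Let $|X_n|\le n$ and $F(X_n)=V_n+o(n^{-3/2})$, and take $R=(vn/\mathcal A)^{1/2}$. Then $(\psi_{X_n})$ is relatively compact in $L^1$, and each of its limit points minimizes $\mathcal G$.*

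**Remark 1.** A polycrystal has jumps in every open set where $g$ is curved, so it is not obvious that its energy can be finite. In our construction, generation $j$ of grain boundaries has length $O(2^j)$ and misorientation $O(4^{-j})$. The energy is finite because $\sum_j2^j\omega(4^{-j})<\infty$.

## 3. The second term of the quantization error

### 3.1. Compactness of the orientation

In a chart, $\psi_w$ denotes the convolution of $\psi_X$ with a fixed mollifier at scale $w$.

**Proposition 1.** *Let $X$ be admissible on $U$, with $D(X,U')=O(R)$ for all $U'\Subset U$.*

*(a) A subsequence converges to a limit pair $(\psi,\eta)$. If $\eta(U)<\infty$, then $\psi$ is a polycrystal and $\int_{J_\psi}\omega(|\psi^+-\psi^-|)\,d\mathcal H^1\lesssim\eta(U)$.*

*(b) Let $S_{6\ell}\Subset U$ lie in a chart, and let $1\le w\le R^{0.4}$, $t\le\ell R/100$ and $d>0$. There is a set $Z$ of area at most*
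$$C_d\,(wt+w^2\log^2R)\,\big(D(X,S_{6\ell})+R\ell^2\big)$$
*such that all $x,y\in S_{3\ell}\setminus Z$ at distance at most $t$ satisfy $D(X,B(x,20w))\le d$ and $|\psi_w(x)-\psi_w(y)|\le d/w$.*

**Remark 2.** Identity (5) below is inspired by the entropy method of [7]. The count over scales in Step 3 plays the role of the ball construction in [19].

*Proof.* We work in a magnified chart, where $|d\varphi|\lesssim1/R$.

*Step 1: an identity for the orientation.* Let $r(x)$ be the minimum of $R^{1/4}$ and the distance from $x$ to the defects, and fix a large constant $C_0$. Cover $\{r\ge C_0/2\}$ by balls $B_i=B(x_i,r_i)$, with $r_i=r(x_i)/10$, such that the $4B_i$ have bounded overlap. Take a subordinate partition of unity with $|d^k\chi_i|\lesssim r_i^{-k}$, and put $D_i=D(X,4B_i)$.

Lemma 3 provides a developing map $\Phi$, defined up to $\Phi\mapsto\zeta\Phi+b$ with $\zeta^6=1$ and $b\in\Lambda$. It also provides holomorphic approximations $L_i$ of $\Phi$ on $2B_i$. Set $\Psi=\sum\chi_iL_i$, using the same branch of $\Phi$ in all terms. Cauchy's estimates for $L_i-L_j$ give
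$$|d^k(\Psi-L_i)|\lesssim\sqrt{D_i}\,r_i^{-k}\quad\text{on }B_i,\qquad k\le2 .$$
Since $\sqrt{D_i}/r_i\lesssim\varrho_0$, we may write $\Psi_z=e^{\varphi+s+i\theta}$ and $q=\Psi_{\bar z}/\Psi_z$, with $s,\theta$ real. The functions $s$, $q$ and $e^{6i\theta}$ are single-valued, and on $B_i$
$$|s|+|q|\lesssim\frac{\sqrt{D_i}}{r_i},\qquad|d\log\Psi_z|\lesssim\frac{\sqrt{D_i}}{r_i^2}+\frac1R,\qquad\int_{B_i}|\psi_X-e^{-6i\theta}|^2\lesssim D_i .\tag{4}$$
The equality $\Psi_{z\bar z}=\Psi_{\bar zz}$ reads $(\varphi+s+i\theta)_{\bar z}-q_z=q(\log\Psi_z)_z$.

Let $w=2^k$, $m=\pm6w$ and $u=e^{im\theta}$. Let $\chi$ vanish on $\{r\le C_0w\}$, equal $1$ on $\{r\ge2C_0w\}$, and satisfy $|d\chi|\lesssim1/w$. Multiplying the last equality by $\chi u$ gives
$$\partial_{\bar z}\big[\chi u(\tfrac1m+s)\big]-\partial_z[\chi uq]+\chi\varphi_{\bar z}u=\rho+p,\tag{5}$$
where
$$p=u(\tfrac1m+s)\chi_{\bar z}-uq\chi_z,\qquad\rho=\chi u\big[q(\log\Psi_z)_z+im(s\theta_{\bar z}-q\theta_z)\big].$$
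The function $\rho$ vanishes on $B_i$ unless $r_i\gtrsim w$, and by (4)
$$\int_{B_i}|\rho|\lesssim\frac w{r_i}D_i+\frac wR\,r_i\sqrt{D_i}.\tag{6}$$

*Step 2: compactness and (b).* Use (5) with $k=0$ and both signs of $m$, together with (4). On a neighborhood of $S_{4\ell}$ we obtain
$$d\psi_X=f+\operatorname{div}G,\qquad\|f\|_1\lesssim D(X,S_{6\ell})+R\ell^2,\qquad\|G\|_2^2\lesssim D(X,S_{6\ell}).$$
The difference of two mollifiers at scales comparable to $t$ is the divergence of a field with $L^1$ norm $O(t)$, whose derivative has $L^1$ norm $O(1)$. Summing over dyadic scales shows that, for $1\le w\le t$,
$$|\psi_w-\psi_t|\le H_1+H_2,\qquad\|H_1\|_1\lesssim t\|f\|_1,\qquad\|H_2\|_2\lesssim\|G\|_2\log R .\tag{7}$$
The oscillation of $\psi_t$ on $B(x,t)$ is at most $C\int_{B(x,3t)}(|f|/t+|G|/t^2)$, so it has a bound of the same form. Replacing $t$ by $\max(t,w)$, Markov's inequality gives (b).

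Also $\|\psi_X-\psi_1\|_2^2=O(R)$. By (7), the $L^1$ distance between $\psi_X$ and $\psi_{\tau R}$ in the unmagnified chart is $O(\tau)+o(1)$. For fixed $\tau$, the functions $\psi_{\tau R}$ are uniformly Lipschitz there. This proves compactness.

*Step 3: clusters of defects.* Fix $w=2^k$. Let $N_{-1}$ be the set of defects, and let $N_k$ be a maximal $2^k$-separated subset of $N_{k-1}$. Every defect is within $2w$ of $N_k$, so the balls $B(a,3C_0w)$, $a\in N_k$, cover the support of $p$. Let $d_a$ be the sum of $D_i$ over the boundedly many $B_i$ that meet $B(a,3C_0w)\cap\{r\geq C_0w/2\}$. By (4),
$$\int_{B(a,3C_0w)}|p|\lesssim1+d_a .\tag{8}$$

Call $a\in N_k$ *crowded* if another point of $N_k$ lies within $10C_0w$, and let $n_k$ be the number of crowded points. Fix $k_0$ with $2^{k_0}>10C_0$. One of the two points then lies in $N_k\setminus N_{k+k_0}$, and each point of this set is used boundedly often. Hence
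$$\sum_kn_k\lesssim\sum_k(|N_k|-|N_{k+k_0}|)\lesssim|N_{-1}| .\tag{9}$$

If $a$ is not crowded, we claim that
$$\Big|\int_{B(a,3C_0w)}p\,\Big|\lesssim d_a+O_w(1/R).\tag{10}$$
By (8), we may assume that $d_a$ is small. Near $a$, the support of $p$ lies in the annulus of radii $C_0w$ and $3C_0w$, which contains no defect. Follow a branch of $\Psi$ once around it. This branch stays within $C\sqrt{d_a}+o(1)$ of one affine map, and its derivative stays within $C\sqrt{d_a}/w+o(1)$ of the derivative of that map. So the monodromy $(\zeta,b)$ is close to $(1,0)$, and therefore equal to it.

We can thus write $\Psi=e^{\varphi(a)+i\theta_0}(z+\upsilon)$, where $\upsilon$ is single-valued and $|d\upsilon|\lesssim\sqrt{d_a}/w+O_w(1/R)$. A Taylor expansion gives
$$p=e^{im\theta_0}\big(\tfrac1m\chi_{\bar z}+\upsilon_z\chi_{\bar z}-\upsilon_{\bar z}\chi_z\big)+O(|d\upsilon|^2)+O_w(1/R).$$
The first term has integral zero by Stokes' formula, which proves (10).

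*Step 4: passage to the limit.* Test (5) against $R^{-1}\xi(z/R)$, where $\xi\in C^1_c(U')$, $U'\Subset U$ and $|\xi|\le1$. By Cauchy–Schwarz, the terms in $s$ and $q$ on the left disappear in the limit, and so does the last term of (6). By (1), the left side converges to the $\bar z$-component of $m^{-1}\nabla\psi^{-m/6}$, tested against $\xi$.

There are $O(R)$ clusters, and the test function $\xi(z/R)$ oscillates by $O_w(1/R)$ on each. Using (6), (8), (10) and both signs of $m$, we find
$$2^{-k}|\nabla\psi^{2^k}|(U')\lesssim\liminf_{R\to\infty}\frac1R\Big(n_k+\sum_{r_i\gtrsim2^k}\frac{2^k}{r_i}D_i\Big),$$
where only defects and balls in a neighborhood of $\overline{U'}$ are counted. Fatou's lemma, (9) and (3) yield
$$\sum_{k\ge0}2^{-k}|\nabla\psi^{2^k}|(U)\lesssim\eta(U).$$
By the chain rule, the part of $\nabla\psi$ outside $J_\psi$ contributes the same amount to every term. Hence it vanishes. On $J_\psi$, each index with $2^k|\psi^+-\psi^-|\le2$ contributes at least $c|\psi^+-\psi^-|$. This proves (a). $\square$

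### 3.2. Gluing configurations

Suppose that a region is divided into pieces $P$ by finitely many arcs $I$, called *seams*. Each seam lies in a chart, has curvature $O(1/R)$, and is assigned a width $w_I\in[w_0,R^{0.4}]$. An admissible configuration $X_P$ is given on a neighborhood of each piece. Here $w_0$ is a large absolute constant, and $d_*$ below is a small one.

A point $x$ of the seam $I$ between $P$ and $P'$ is *good* if it is farther than $30\max_{I'}w_{I'}$ from the other seams and from the ends of $I$, and if $B=B(x,10w_I)$ satisfies
$$D(X_P,B)+D(X_{P'},B)\le d_*,\qquad\int_B|\psi_{X_P}-\psi_{X_{P'}}|^2\le1 .$$
The remaining points of $I$ form the set $I_{bad}$.

**Proposition 2.** *There is an admissible $X$ that agrees with $X_P$ in $P$, except within distance $2w_I$ of the seams $I$. The measure $\sum_{a\in X}e_a\delta_a$ differs from $\sum_P\sum_{a\in X_P\cap P}e_a\delta_a$ in total variation by at most*
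$$C\sum_I\Big(|I|\frac{\log w_I}{w_I}+|I_{bad}|+w_I\Big).\tag{11}$$
*The same holds with $D_a$ in place of $e_a$.*

*Proof.* A set that is admissible away from a set $\Sigma$ can be repaired as follows. Delete its points within distance $20$ of $\Sigma$. Then add points within distance $30$ of $\Sigma$, each at distance at least $1$ from those already present, until this is impossible. The cost is at most a constant times the area of the $40$-neighborhood of $\Sigma$.

Divide each seam into blocks of length about $w=w_I$. Along a block with no good point, juxtapose the two configurations and repair. Along a maximal run of the other blocks, we will modify the strip of half-width $w$ and repair its two ends. These repairs cost $O(|I_{bad}|+w)$ in total.

On such a strip there are no defects, so the two configurations have developing maps $\Phi^1$ and $\Phi^2$. By Lemma 3 and goodness, after multiplying $\Phi^2$ by a sixth root of unity, we have $\int|d\Phi^1-d\Phi^2|^2\lesssim1$ around each block. The same root works for consecutive blocks, since their balls overlap. Define
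$$\alpha(x)=\frac1w+\sup_ye^{-d(x,y)}\Big(|d\Phi^1-d\Phi^2|(y)+D(X_P,B(y,10))^{1/2}\Big),$$
where $y$ ranges over the strip of half-width $2w$. Then $\log\alpha$ is $1$-Lipschitz. Since the $\Phi^i$ are affine on triangles of unit size, $\int\alpha^2\lesssim1$ around each block.

We now use an averaging argument in the spirit of Hardt and Lin [16]. Choose $k_1,k_2$ such that $\Lambda=\{z:k_j\cdot z\in2\pi\mathbb Z,\ j=1,2\}$. Let $\chi$ pass from $0$ to $1$ across the middle third of the strip, with $|d\chi|\lesssim1/w$. Let $\zeta$ be uniform in the unit disc, and set
$$W_j=(1-\chi)e^{ik_j\cdot\Phi^1}+\chi e^{ik_j\cdot\Phi^2}+\chi(1-\chi)\,\zeta e^{ik_j\cdot\Phi^1}.$$
If $\chi\notin[1/4,3/4]$, then $|W_j|>1/4$. Otherwise $W_j$ has a bounded density. Thus $\mathbb P(|W_j(x)|\le t)\lesssim t^2$, and $\beta=\alpha/\min_j|W_j|$ satisfies
$$\mathbb E\min(1,\beta^2)\lesssim\alpha^2\log w .\tag{12}$$
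Furthermore $|d(W_je^{-ik_j\cdot\Phi^1})|\lesssim\alpha$. Hence $\min(1,\beta)$ takes comparable values at points a bounded distance apart.

Fix a small $\beta_0$. On $\{\beta\le\beta_0\}$, define $\Phi$ modulo $\Lambda$ by $e^{ik_j\cdot\Phi}=W_j/|W_j|$. Then $|d\Phi-d\Phi^1|\lesssim\beta$. So $\Phi^{-1}(\Lambda)$ is locally within $O(\beta)$ of a rigid copy of $\Lambda$, and it agrees with the given configurations on the two sides of the strip. Use this set and repair it on $\Sigma=\{\beta>\beta_0\}$.

In the strip, the new sum of the $D_a$ is $O(\int\min(1,\beta^2))$. By (12), it is $O(\log w)$ per block for some $\zeta$. The old sum is $O(1)$ per block, and $|e_a|\lesssim D_a$. This proves (11). $\square$

**Remark 3.** Suppose that, near all but a vanishing fraction of a seam, $D$ tends to zero and the orientations differ by at most $m>0$ in the limit. The width $w=\max(w_0,1/(100m))$ then gives a cost $O(\omega(m))$ per unit length. Indeed, either most points are good or $m$ is bounded below. Applying this to two lattices, together with Proposition 1(a), proves assertion 1 of Theorem 1.

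### 3.3. Changing the curvature

Let $e^{2\varphi}|dz|^2$ and $e^{2\tilde\varphi}|dz|^2$ each be either the Euclidean metric or the metric $g$ in a normalized chart.

**Proposition 3.** *Let $\ell$ be small, let $(\psi,\eta)$ be a limit pair on $S_{8\ell}$ for the first metric, and let $\psi_0$ be a two-grain field. Along a subsequence of the same values of $R$, there is a limit pair $(\tilde\psi,\tilde\eta)$ on $S_\ell$ for the second metric such that*
$$\tilde\eta(S_\ell)\le\eta(S_{\ell+\ell^2})+C\ell^{0.9}\eta(S_{8\ell})+C\ell^{2.05},$$
$$\|\tilde\psi-\psi_0\|_{L^1(S_\ell)}\lesssim\|\psi-\psi_0\|_{L^1(S_{8\ell})}+\ell^4 .$$

*Proof.* The dyadic construction below is reminiscent of Alberti's [1]. Let $X$ be the given family. Squares and maps are written in the unmagnified coordinate. Choose $j_0$ and $j_1$ with $2^{-j_0}\asymp\ell$ and $2^{j_1}\asymp R^{0.3}$.

*Step 1: a tree of almost isometries.* For $f$ holomorphic, put $\Gamma_f=\varphi\circ f+\log|f'|-\tilde\varphi$. This measures the failure of $f$ to be an isometry from the second metric to the first.

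A *chain* is a sequence $\nu=(z_{j_0},\dots,z_j)$ with $z_i\in2^{-i}\mathbb Z^2$, $|z_{j_0}|\lesssim\ell$ and $|z_i-z_{i-1}|\lesssim2^{-i}$. We attach the identity to the empty chain. If $f$ is attached to the parent of $\nu$, let $f_\nu$ be the quadratic polynomial determined by
$$f_\nu(z_j)=f(z_j),\qquad\arg f_\nu'(z_j)=\arg f'(z_j),\qquad\Gamma_{f_\nu}(z_j)=0,\qquad d\Gamma_{f_\nu}(z_j)=0 .$$
By induction, $\Gamma_f(z_j)=O(4^{-j})$ and $d\Gamma_f(z_j)=O(2^{-j})$. Consequently, within $O(2^{-j})$ of $z_j$,
$$|f_\nu-f|\lesssim8^{-j},\qquad|f_\nu'-f'|\lesssim4^{-j},\qquad|f_\nu''-f''|\lesssim2^{-j},\qquad|\Gamma_{f_\nu}|\lesssim4^{-j}.\tag{13}$$
In particular, on $S_{8\ell}$ every $f_\nu$ is injective, with $f_\nu(z)=z+O(\ell^3)$ and $f_\nu'=1+O(\ell^2)$.

*Step 2: random cuts.* Let $U_{j_0},\dots,U_{j_1}$ be independent and uniform in $[0,1]^2$. To $x\in S_{2\ell}$ associate the chain $\nu(x)$ with entries $z_j(x)=2^{-j}\lfloor2^jx+U_j\rfloor$, and put $T(x)=f_{\nu(x)}(x)$. The pieces are the rectangles on which $\nu$ is constant. The seams of level $j$ lie on the lines where $z_j$ jumps.

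We need two estimates. First, the number $N(y)$ of preimages of $y$ under $T$ satisfies
$$\mathbb EN(y)\lesssim1\ \text{ for all }y,\qquad\mathbb E|N(y)-1|\lesssim\ell^2\ \text{ for }y\in S_{3\ell/2}.\tag{14}$$
Second, for every Borel set $Z$, in unmagnified units,
$$\mathbb E\,\mathcal H^1\{x\text{ on a seam of level }j:\text{ a one-sided value of }T(x)\text{ lies in }Z\}\lesssim2^j|Z|.\tag{15}$$

To prove them, fix $y$ and put $x_\nu=f_\nu^{-1}(y)$. Declare the empty chain alive. If a chain $\nu$ of level $j-1$ is alive, declare alive its extensions by the values of $z_j$ on the disc of center $x_\nu$ and radius $C8^{-j}$. By (13), the chain of every preimage of $y$ is alive.

Given the earlier $U_i$, an alive chain has exactly one alive child, except with probability $O(4^{-j})$, when it has at most four. The expected number of final alive chains is therefore $1+O(\ell^2)$. With probability $1-O(\ell^2)$ no branching occurs. In that case (13) shows that the unique final chain satisfies $\nu(x_\nu)=\nu$. This proves (14).

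For (15), averaging over $U_j$ replaces integration along the seams by $2^j$ times integration over the square. The entry $z_j$ then ranges over boundedly many grid points near $x$. Repeat the branching argument with all these entries alive at level $j$. The expected number of preimages is still bounded, and a change of variables gives (15).

*Step 3: gluing.* On the piece with chain $\nu$, use the configuration $f_\nu^{-1}(X)$. By (13), the metric distortion there is $\tau=O(R^{-0.6})$. By Lemma 1(c), (14) and Cauchy–Schwarz, the expected total change of the excesses is $O(\tau R^{3/2}+\tau^2R^2)=o(R)$.

Give the seams of level $j$ the width $w_j=2^{1.1j}\lesssim R^{0.33}$. In magnified units, their total length is $O(R\ell^22^j)$. The first term of (11) is thus at most
$$CR\ell^2\sum_{j\ge j_0}j\,2^{-0.1j}\lesssim R\ell^{2.05}.$$
The last term of (11) is $O(4^{j_1}w_{j_1})=O(R^{0.93})$. So is the expected length of the seams lying within $30w_{j_1}$ of another seam.

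Apply Proposition 1(b) with $w=w_j$, $t=CR8^{-j}$ and a small absolute $d$, and call the exceptional set $Z_j$. Consider a point of level $j$ that is far from the other seams and whose two images avoid $Z_j$. This point is good, for the following reasons:

- By (13), the two images are at most $t$ apart, so their mean orientations differ by at most $d/w_j$.
- By Lemma 3, on a ball of radius $11w_j$ about either image, $\psi_X$ is within $C\sqrt d+o(1)$ of its mean in $L^2$.
- The two maps rotate by angles differing by $O(4^{-j})\ll1/w_j$, and $\tau w_j\to0$.

Write $D=D(X,S_{6\ell})$. By (15), the remaining bad points have expected length at most
$$C\sum_j\frac{2^j}R|Z_j|\lesssim\sum_{j=j_0}^{j_1}\Big(2^{-0.9j}+\frac{2^{3.2j}\log^2R}R\Big)(D+R\ell^2)\lesssim(\ell^{0.9}+o(1))(D+R\ell^2).$$

*Step 4: conclusion.* Let $0\le\xi\le1$ equal $1$ on $S_\ell$, be supported in $S_{\ell+\ell^2}$, and be $O(\ell^{-2})$-Lipschitz. By (14) and $|T(x)-x|\lesssim\ell^3$, we have
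$$\mathbb E\Big|\sum_{T(x)=a}\xi(x)-\xi(a)\Big|\lesssim\ell\qquad\text{for every }a\in X.$$
Thus overlaps and omissions change the excess weighted by $\xi$ by $O(\ell D)$ in expectation.

Away from the seams, the new orientation is $\psi_X\circ T+O(\ell^2)$, up to an error tending to zero in $L^1$. Also $\psi_0\circ T=\psi_0$ outside a strip of width $O(\ell^3)$. Together with (14), this gives the second estimate in expectation.

By Markov's inequality, one realization makes each of these finitely many errors at most a constant times its expectation, and keeps the new sum of the $D_a$ of order $R$. We conclude by Proposition 1 and (3). $\square$

Applying this construction to a rotated copy of $\Lambda$ gives a family that we call a *grain*. Grains exist along a subsequence of any sequence $R\to\infty$, on any small square $S_\ell\subset M$, and with any prescribed orientation at the center. They satisfy $\eta(S_\ell)\lesssim\ell^{2.05}$, and their limiting orientation is constant in the normalized chart up to $O(\ell^2)$.

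### 3.4. The lower bound

**Proposition 4.** *Every limit pair on $M$ satisfies $\eta(M)\ge\mathcal G(\psi)$.*

*Proof.* We use the blow-up method [9]. Let $\lambda$ be the density of $\eta$ with respect to length on the rectifiable set $J_\psi$. At almost every $x\in J_\psi$, take a normalized chart in which the tangent is horizontal. As $\ell\to0$, the measures $\ell^{-1}\eta(\ell\,\cdot)$ converge to $\lambda(x)$ times length on the real axis. The fields $\psi(\ell\,\cdot)$ converge in $L^1_{loc}$ to the two-grain field $\psi_0$ with values $\psi^\pm(x)$.

Proposition 3 gives Euclidean limit pairs with $\tilde\eta(S_\ell)\le\lambda(x)\ell+o(\ell)$ and $\|\tilde\psi-\psi_0\|_{L^1(S_\ell)}=o(\ell^2)$. Dilate them to $S_1$, which amounts to replacing $R$ by $\ell R$, and let $\ell\to0$. This gives $\sigma(\psi^+(x),\psi^-(x))\le\lambda(x)$. We integrate over $J_\psi$ and use $\eta\ge0$. $\square$

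### 3.5. The upper bound

**Proposition 5.** *Polycrystals exist on $M$. Let $\psi$ be one, and let $\varepsilon>0$. Every sequence $R\to\infty$ has a subsequence along which there is an admissible family with $E(X)\le(\mathcal G(\psi)+\varepsilon)R$. With constants depending on $\psi$ and $\varepsilon$, we can also require that:*

*(i) $\sum_a\sqrt{D_a}=O(R^{1.4})$;*

*(ii) there are $cR^{0.6}$ disjoint coordinate squares of side $\asymp R^{0.7}$, on each of which $X=f^{-1}(\Lambda)$ for a holomorphic map $f$ with metric distortion $O(R^{-0.6})$.*

*Proof.* *Step 1: assembling grains.* Divide $M$ into finitely many small curvilinear polygons, and put a grain on a neighborhood of each. Let $m_I>0$ bound the difference of the limiting orientations near the edge $I$.

Move the edges by a random diffeomorphism close to the identity, chosen so that the image of each point has a bounded density. Almost surely, the limit measures do not charge the edges. By Fubini's theorem, the hypothesis of Remark 3 holds along a subsequence. Hence the grains can be glued along $I$ at cost $C\omega(m_I)|I|$. Here and below, $|I|$ is the unmagnified length and costs are divided by $R$. This produces a limit pair on $M$, and so a polycrystal.

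*Step 2: optimal boundaries.* Suppose that the orientations on the two sides of $I$, measured from its tangent, are within a small $m$ of constants $\psi^\pm$. We claim that, for any $\varepsilon'>0$, the edge can instead be glued at cost
$$\big(\sigma(\psi^+,\psi^-)+C\omega(m)+C\varepsilon'\big)|I|.\tag{16}$$

Let $w=1/(100m)$. Take a Euclidean family $Y$ whose limit pair $(\psi_0,\eta)$ satisfies $\eta(S_1)\le\sigma+\varepsilon'$. The proportion of points $x\in S_{1-\varepsilon'}$ at which
$$D(Y,B(x,20w))>d_*/C\quad\text{or}\quad\|\psi_Y-\psi_0\|_{L^2(B(x,20w))}>1/10$$
tends to zero. By Fubini's theorem, the same is true on $\partial S_t$, along a subsequence, for some $t\in(1-2\varepsilon',1-\varepsilon')$ with $\eta(\partial S_t)=0$. We thus obtain a square block of arbitrarily large side $s$ and excess at most $(\sigma+C\varepsilon')s$. At most a fraction $\varepsilon'$ of its boundary consists of such points.

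Fix $s$ much larger than all the widths used along the edges. Lay copies of the block consecutively along the magnified edge, using arc length and signed distance as coordinates. These have distortion $O(s/R)$, so the total excess changes by $O_s(1)$.

Glue the copies to each other and to the two grains with width $w$. All but a fraction $O(\varepsilon'+1/s)+o(1)$ of these seams is good, where the constant in front of $1/s$ depends on the fixed widths. Proposition 2 gives (16).

*Step 3: choice of the polygons.* Choose $J'\subset J_\psi$ of finite length such that $\int_{J_\psi\setminus J'}\omega(|\psi^+-\psi^-|)\le\varepsilon$. Let $\varepsilon'$ be small.

By the blow-up properties of $\psi$, almost every $x\in J'$ is the center of discs $B$ of arbitrarily small radius $\ell$ such that
$$\mathcal H^1(J'\cap B)\ge\ell,\qquad2\ell\,\sigma(\psi^+(x),\psi^-(x))\le\int_{J_\psi\cap B}\sigma\,d\mathcal H^1+\varepsilon'\ell,$$
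$$|\nabla\psi|(\partial B)=0,\qquad\int_{\partial B}|\psi-\psi_0|\,d\mathcal H^1\le\varepsilon'\ell .$$
Here $\psi_0$ is the two-grain field at $x$. The Vitali–Besicovitch theorem gives finitely many disjoint closed discs $B_i$ of this kind, with radii $\ell_i\le\varepsilon'$. They can be chosen so that the integral of $\omega(|\psi^+-\psi^-|)$ over $J_\psi\setminus\bigcup B_i$ is at most $2\varepsilon$. Note that $\sum\ell_i\le\mathcal H^1(J')$.

Split each disc along its tangent diameter, and give the halves the orientations $\psi^\pm(x_i)$. Divide the rest of $M$ using a uniformly shape-regular triangulation of $M$ of mesh $t$, transverse to the circles. In each triangle $P$, pick an independent uniform point $x_P$ and use the orientation $\psi(x_P)$. We now estimate the costs as $t\to0$.

- The grains cost $O(\sum\ell_i^{2.05}+t^{0.05})$.
- By (16) with $m=C\ell_i^2$, the diameters cost at most $\mathcal G(\psi)+C\varepsilon'\mathcal H^1(J')$.
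- By the trace theorem and the concavity of $\omega$, the circles have expected cost at most $C\omega(\varepsilon')\mathcal H^1(J')+o(1)$.

It remains to treat an edge between triangles $P$ and $P'$. On almost every segment, $\nabla\psi$ consists only of jumps. By subadditivity, we can therefore take
$$\omega(m_I)\le\omega(Ct^2)+\sum_{J_\psi\cap[x_P,x_{P'}]}\omega(|\psi^+-\psi^-|).$$
By Crofton's formula, the expectation of the sum is at most $C/t$ times the integral of $\omega(|\psi^+-\psi^-|)$ over the part of $J_\psi$ within $Ct$ of $I$. These edges therefore have total expected cost at most $C\varepsilon+C\omega(t^2)/t+o(1)$.

Choosing first $\varepsilon'$ and then $t$ small gives a total cost of at most $\mathcal G(\psi)+C\varepsilon$. This suffices, since $\varepsilon$ is arbitrary.

*Step 4: the additional properties.* All the modifications take place on a set of area $O(R\,2^{j_1}w_{j_1})=O(R^{1.63})$. Its contribution to (i) is $O((R^{1.63}R)^{1/2})$, by Cauchy–Schwarz. Elsewhere $\sqrt{D_a}\lesssim R^{-0.6}$, which proves (i). Finally, one fixed grain is cut by only $O(R^{0.3})$ lines in each coordinate direction, which proves (ii). $\square$

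### 3.6. Proof of Theorem 1

Put $\mathcal G_*=\inf\mathcal G$, which is finite.

*Upper bound.* We must arrange for the number of centers to be close enough to $n$. Given a sequence $n\to\infty$, define $R$ by $R^2\mathcal A=v(n-n^{0.71})$. Along a subsequence, take $X$ from Proposition 5, with $E(X)\le(\mathcal G_*+\varepsilon)R$. By Lemma 1(a) and property (i),
$$v|X|-R^2\mathcal A=\sum_a(v-|\mathcal C_a|)=O(R^{1.4}).\tag{17}$$
Hence $0\le n-|X|=O(R^{1.42})$.

In the middle half of one of the squares in (ii), replace $f^{-1}(\Lambda)$ by $f^{-1}((1-R^{-0.55})\Lambda)$, and glue with width $R^{0.35}$. All points away from the corners are good. So $E$ and $D$ increase by $O(R^{0.35}\log R)$.

This operation changes the sum in (17) in three ways:

- The contraction contributes a positive amount $\asymp R^{0.85}$.
- The distortion of $f$ contributes $O(R^{0.8})$.
- The strips have area $O(R^{1.05})$, so they contribute $O(R^{0.7}\log R)$ by Cauchy–Schwarz.

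The operation therefore adds $\asymp R^{0.85}$ centers. Repeat it in different squares, and stop just before $|X|$ would exceed $n$. This uses $O(R^{0.57})$ of the $cR^{0.6}$ squares, costs $o(R)$, and leaves $0\le n-|X|=o(R)$. By (2),
$$R^4V_n\le2QvR^2\mathcal A-Qv^2n+(\mathcal G_*+\varepsilon+o(1))R\le\frac{QR^4\mathcal A^2}n+(\mathcal G_*+\varepsilon+o(1))R .$$
Since $R^2\sim vn/\mathcal A$, and the sequence and $\varepsilon$ were arbitrary, the upper bound follows.

*Lower bound.* Let $X_n$ be as in assertion 3, and take $R^2\mathcal A=vn$. Then
$$L(X_n)\le R^4\Big(F(X_n)-\frac{Q\mathcal A^2}n\Big)\le(\mathcal G_*+o(1))R .\tag{18}$$
Lemma 2(b) turns $X_n$ into an admissible $X_n'$, by steps that each decrease $L$ by a fixed amount. By (2) and Lemma 1, $L(X_n')\ge-C$. So there are $O(R)$ steps, $D(X_n')=O(R)$, and $\psi_{X_n}-\psi_{X_n'}\to0$ in $L^1$.

By Proposition 1, every subsequence has a further subsequence converging to a limit pair $(\psi,\eta)$. Proposition 4 and (18) give
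$$\mathcal G_*\le\mathcal G(\psi)\le\eta(M)\le\liminf R^3\Big(F(X_n)-\frac{Q\mathcal A^2}n\Big)\le\mathcal G_* .$$
This proves the expansion, the existence of a minimizer, and assertion 3.

Finally, by assertion 1, $K=0$ exactly when a parallel orientation field exists. Such a field forces $g$ to be flat. Conversely, a closed oriented flat surface is a flat torus, which carries a parallel field. $\square$

## 4. Examples

If $\kappa_0$ is the Gaussian curvature of $g_0$, then the curvature of $g$ is $h^{-1/2}(\kappa_0-\frac14\Delta_0\log h)$. Thus $K=0$ exactly when $\Delta_0\log h=4\kappa_0$. On a torus, exactly one probability density solves this equation. On every other closed oriented surface, the Gauss–Bonnet formula shows that $K>0$ for all smooth positive densities.

For the uniform distribution on the unit sphere, we obtain
$$V_n=\frac{10\pi}{9\sqrt3\,n}+\frac K{n^{3/2}}+o(n^{-3/2}),\qquad K>0 .$$
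The theorem also covers the von Mises distribution $h\propto e^{kx_3}$ on the sphere, which is used in [20]. The curvature of $g$ then has the sign of $1+kx_3/2$, and vanishes on at most one circle. In both examples, the grain boundaries of any limiting polycrystal are dense in the sphere, although their total energy is finite.

## 5. Conclusion

For a smooth positive density on a closed oriented surface, curvature enters the quadratic quantization error at order $n^{-3/2}$, through an optimal network of grain boundaries. The summaries produced by any algorithm with error $V_n+o(n^{-3/2})$ must converge, along subsequences, to such a network. The value of $\sigma$, the shape of the optimal network on the sphere, and the effect of a boundary remain to be determined. Our proof starts from the optimality of the hexagon, so it does not extend as it stands to higher dimensions; see [3] for work on crystallization in dimension three.

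## Appendix

**Lemma 1.** *Let $X$ be admissible.*

*(a) We have $|e_a|\lesssim D_a$ and $\big||\mathcal C_a|-v\big|\lesssim\sqrt{D_a}$.*

*(b) On $M$, we have $D(X)\le CE(X)+C$. On any open set, weak limits satisfy (3).*

*(c) Under a $(1+\tau)$-bi-Lipschitz diffeomorphism, with $\tau$ small, $e_a$ changes by $O(\tau\sqrt{D_a}+\tau^2+R^{-2})$. The new value of $D_a$ is $O(\tau^2+D(X,B(a,10)))$.*

*Proof.* We follow the method of [8] and [5]. In normal coordinates at $a$, the bisectors bounding $\mathcal C_a$ are within $O(R^{-2})$ of straight lines in $C^2$. They meet at angles bounded below, because three centers equidistant from a vertex are separated points on a circle of bounded radius.

So $\mathcal C_a$ is a star-shaped curvilinear polygon with a bounded number $N_a$ of sides. It lies between the dilates by $1\pm CR^{-2}$ of the Euclidean polygon $P$ defined by the same neighbors. Up to errors $O(R^{-2})$, we may compute $e_a$ with $P$.

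Fejes Tóth's inequality [8] states that a convex polygon with at most $N$ sides satisfies
$$\int_P|x-a|^2dx\ge c_N|P|^2,\qquad c_N=\frac1{2N}\Big(\cot\frac\pi N+\frac13\tan\frac\pi N\Big).$$
Equality holds only for a regular $N$-gon centered at $a$. We have $c_6=Q$ and $c_N>1/(2\pi)$. Minimizing over $|P|$ gives $e_a\ge v^2(Q-Q^2/c_N)$, and the following lower bounds hold.

| $N$ | $3,4$ | $5$ | $7$ | $\ge8$ |
|---|---|---|---|---|
| lower bound for $Q-Q^2/c_N$ | $0.006$ | $0.0014$ | $-0.0006$ | $-0.0013$ |

Thus $e_a'=e_a+10^{-3}v^2(N_a-6)$ is bounded below by a positive constant when $N_a\ne6$. When $N_a=6$, we have
$$e_a'=\Big(\int_P|x-a|^2dx-Q|P|^2\Big)+Q(|P|-v)^2 .$$
By compactness, this is small only if $P$ is close to a regular hexagon of area $v$ centered at $a$.

In that case, divide $P$ into twelve right triangles with areas $A_j$ and angles $\alpha_j$ at $a$. Put $\gamma_j=3\tan\alpha_j/(3+\tan^2\alpha_j)$ and $\gamma=\sum\gamma_j$. Then
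$$\int_P|x-a|^2dx=\sum_j\frac{A_j^2}{\gamma_j}=\frac{|P|^2}\gamma+\sum_j\gamma_j\Big(\frac{A_j}{\gamma_j}-\frac{|P|}\gamma\Big)^2 .$$
As a function of $\alpha_j$, $\gamma_j$ has negative second derivative at $\pi/6$. Hence $\gamma\le1/Q-c\sum(\alpha_j-\pi/6)^2$. It follows that the six neighbors are within $C\sqrt{e_a'}$ of a regular hexagon of radius $1$.

If the cells of these six neighbors are also nearly regular, the seven cells cover $B(a,1.1)$. The boundary of their union is at distance at least $0.45$ from $X$, so no other center lies within $3/2$ of $a$. We have shown that
$$e_a'\ge-CR^{-2},\qquad D_a\lesssim\sum_{b\in B(a,2)}(e_b'+CR^{-2}).\tag{19}$$

Near a regular configuration, the Euclidean excess is a smooth function of the six neighbors, and it vanishes to second order on regular configurations. In general, it is bounded and changes by $O(\tau)$ under the maps in (c). This proves (a) and the first claim of (c). For the second claim, either there is a defect within distance $10$, or $X$ is close to a lattice there and $\varrho_a$ changes by $O(\tau+R^{-2})$.

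Finally, let $\beta$ range over the interior angles of $\mathcal C_a$. The Gauss–Bonnet formula gives
$$N_a-6=\frac3\pi\sum\Big(\beta-\frac{2\pi}3\Big)+O(R^{-2}).$$
Each term $\beta-2\pi/3$ is $O(\sqrt{D_a})$, and the terms around any vertex have a nonpositive sum. For a fixed nonnegative Lipschitz function $\xi$ with compact support, it follows that
$$\sum_a\xi(a)(N_a-6)\lesssim\|\xi\|_\infty+\frac{\mathrm{Lip}\,\xi}R\sum_a\sqrt{D_a},$$
where the last sum runs over a neighborhood of the support. The right side is $O(1)$ for $\xi=1$ on $M$, and $O(\sqrt R)$ whenever $D=O(R)$. Together with (19) and (a), this proves (b). $\square$

**Lemma 2.** *(a) Admissible families satisfy (2).*

*(b) For $R$ large, any nonempty finite set can be made admissible by adding or deleting one point at a time, each step decreasing $L$ by at least $0.05$.*

*Proof.* (a) Let $u=d(\cdot,X)^2$ on the magnified surface. The integrand of $R^4F$ with respect to area is the minimum over $a$ of
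$$R^2\sqrt{h(x)}\,d_0(x,a)^2=d(x,a)^2\Big(1-\tfrac14\langle\nabla\log h(x),\exp_x^{-1}a\rangle\Big)+O(R^{-2}).$$
Here $|\nabla\log h|\lesssim1/R$. So the minimizing center is the nearest one for $d$, except on a fraction $O(1/R)$ of each cell. On that part, the resulting difference is $O(1/R)$. Consequently
$$R^4F(X)=\int u+\frac1{16}\int\langle\nabla\log h,\nabla u^2\rangle+O(1)=\int u+O(1),$$
after integration by parts, since $\Delta\log h=O(R^{-2})$. This is (2).

(b) If some point is farther than $2$ from $X$, add it. On the disc of radius $1/2$ about it, this decreases $R^4F$ by at least $\pi/2-o(1)$, whereas $Qv^2<0.121$.

If there is no such point but two centers are closer than $10^{-3}$, delete one of them. This increases $R^4F$ by at most $4\pi(4\cdot10^{-3}+10^{-6})+o(1)<0.06$, whereas $Qv^2>0.12$. The process stops because $L$ is bounded below. $\square$

**Lemma 3.** *Let $X$ be admissible in a magnified chart.*

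*(a) On a simply connected open set at distance more than $20$ from the defects, there is a piecewise affine map $\Phi$ to $\mathbb C$ with $X=\Phi^{-1}(\Lambda)$. It is determined up to $\Phi\mapsto\zeta\Phi+b$, where $\zeta^6=1$ and $b\in\Lambda$. Near a center $a$,*
$$\operatorname{dist}(e^{-\varphi}d\Phi,SO(2))+\big|\psi_X-(\overline{\Phi_z}/|\Phi_z|)^6\big|\lesssim\sqrt{D_a}.$$

*(b) Suppose that $100\le r\le\sqrt R$ and that $B(x,3r/2)$ contains no defect. There is a holomorphic map $L$, a rigid motion composed with the normalized coordinate at $x$, such that*
$$\int_{B(x,r)}\Big(\frac{|\Phi-L|^2}{r^2}+|d\Phi-dL|^2\Big)\lesssim D(X,B(x,3r/2)).$$

*Proof.* (a) Each center is surrounded by six nearly equilateral triangles, which cover its cell. Adjacent centers share exactly two of these triangles. Two triangles that meet have vertices less than $3/2$ apart, so they belong to the stars of equal or adjacent centers. The triangles therefore form a triangulation of degree six.

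Map one triangle affinely onto a triangle of $\Lambda$, preserving orientation, and continue across edges. Degree six makes this continuation consistent around each vertex. The estimate follows from the definition of $\varrho_a$.

(b) The rigidity theorem of Friesecke, James and Müller [12] states the following. For every $H^1$ map $\Phi$ from a Euclidean disc to $\mathbb R^2$, there is a rotation $O$ with
$$\|d\Phi-O\|_{L^2}\le C\|\operatorname{dist}(d\Phi,SO(2))\|_{L^2},$$
where $C$ is an absolute constant. Apply it in the normalized coordinate at $x$. There, the conformal factor is $1+O(r^2/R^2)=1+O(1/R)$, and this error is absorbed by $\sqrt{D_a}\ge1/R$. Poincaré's inequality completes the proof. $\square$
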